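# Cloning Bridge-Nodes: A Sharp Quadratic Law for Overlapping Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Scripps and Tan proposed cloning bridge-nodes so that a clustering can respect both must-link and cannot-link constraints. We determine what $m$ copies per node can achieve in the worst case, when the constraints come from two distance thresholds with a large ratio $t$. For fixed $m$ the answer is governed by one integer $N(m)$. Every $n$-node data set has a clustering that violates no cannot-link and breaks an $O((\log n/t)^{N(m)})$ fraction of the must-links, and the exponent cannot be increased. A constant ratio suffices to cluster all data in $\mathbb R^d$ without violations exactly when $d<N(m)$. Our main theorem is that $N(m)=(1-o(1))m^2$. Recent methods for tree covers give the quadratic order, and we reach the asymptotically optimal exponent with a new construction. As a consequence we obtain a pairwise form of Lebesgue's covering theorem: keeping all close pairs of a $d$-dimensional compact metric space together in small sets takes multiplicity $(1+o(1))\sqrt d$.

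## 1. Introduction

A chain of similar objects can join two dissimilar ones. A clustering must then break the chain, put its ends together, or place some object in several clusters. Scripps and Tan [18] measured these three costs by *incompleteness*, *impurity* and *overlap*. They observed a trade-off between the first two and used cloning to escape it. This leaves a basic question: how far does a limited amount of cloning go?

Suppose that we partition the plane into bounded regions, three of which meet at a corner. To keep a whole neighborhood of the corner together, it seems that nearby points need three copies. A must-link, however, involves only two points. If the points near the corner join the clusters $\{1,2\}$, $\{2,3\}$ or $\{1,3\}$, then any two of them share a cluster, and two copies are enough. We show that this saving grows quadratically, and we find its exact rate.

We work with metric data in which pairs within distance $r$ are must-links and pairs beyond distance $R$ are cannot-links. Let $t=R/r$. Section 3 defines an integer $N(m)$, and our main result (Theorems 1 and 7) is

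$$(1-o(1))\,m^2\le N(m)\le m^2-m+1 .$$

We also show that $N(1),N(2),N(3)=1,3,7$. These results have three consequences.

1. For fixed $m$, with at most $m$ copies per node, we can obtain zero impurity, incompleteness $O((\log n/t)^{N(m)})$ and overlap $O(\log n/t)$ together. The exponent $N(m)$ is optimal (Theorems 2 and 3).
2. With $m$ copies per node, some constant $t$ permits zero impurity and zero incompleteness for all data in $\mathbb R^d$ if and only if $d<N(m)$ (Theorem 4).
3. Every compact metric space of finite dimension $d$ needs $(1+o(1))\sqrt d$ copies to keep close pairs in arbitrarily small clusters (Theorem 8). Keeping whole neighborhoods together needs $d+1$.

Known constructions, adapted to this setting, reach the exponent $m(m+1)/2$. For large $m$ we essentially square the resulting bound on incompleteness, and no further constant-factor gain in the exponent is possible.

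Section 2 fixes the terminology, and Section 3 proves the limits on cloning. Section 4 reduces clustering to a finite selection problem, which Section 5 solves asymptotically. Section 6 compares the bounds and treats compact spaces. Sections 7 and 8 discuss related work and open questions.

## 2. Preliminaries

### 2.1 Graph Representation

A *data set* is a metric space $V$ with thresholds $0<r\le R$. Two distinct nodes form a must-link (ML) edge if their distance is at most $r$. They form a cannot-link (CL) edge if it exceeds $R$. The *gap* is $t=R/r$. Balls are closed unless we say otherwise.

A *bridge-path* is a path of ML edges whose ends form a CL edge. Every bridge-path has more than $t$ edges. Conversely, take any ML/CL graph whose bridge-paths all have more than $t\ge1$ edges. Its ML shortest-path metric, truncated at $t+1$, is a data set with $r=1$ and $R=t$. This data set has the same ML edges and all the original CL edges. Our results for general data sets therefore apply to all such graphs.

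### 2.2 Cloning

DEFINITION 1 [*$m$-fold Clustering*]: *An $m$-fold clustering is a family of subsets of $V$ such that every node lies in at least one and at most $m$ of them. A node in more than one is cloned.*

We use the measures of [18]. An ML edge is *incomplete* if no cluster contains both ends, and a CL edge is *impure* if some cluster does. For finite $V$, *incompleteness* and *impurity* are the fractions of such edges among the ML and CL edges. *Overlap* is the number of additional copies divided by the total number of copies.

A clustering is *pure* if it has no impure edge, that is, if its clusters have diameter at most $R$. It is *perfect* if it is pure and has no incomplete edge.

## 3. Effect of Bridge-Paths on Cloning

### 3.1 Selectors

Suppose that we have $k$ partitions of the data, which we call *labels*. Each node knows how deep it lies inside its part of each partition. It must choose $m$ labels so that neighboring nodes choose a common label whose partition keeps them together.

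For $h\ge1$, let $\Gamma_s(k,h)$ be the set of vectors $g\in\{0,\dots,h\}^k$ with at least $s$ coordinates equal to $h$. Write $\Gamma(k,h)=\Gamma_1(k,h)$. Two vectors, possibly equal, are *adjacent* if they differ by at most 1 in every coordinate.

DEFINITION 2 [*Selector*]: *An $m$-selector on $\Gamma_s(k,h)$ assigns to each $g$ a set $L(g)\subseteq\{e:g(e)>0\}$ of size at most $m$, such that $L(g)\cap L(g')\ne\emptyset$ whenever $g$ and $g'$ are adjacent.*

DEFINITION 3 [*Cloning Exponent*]: *$N(m)$ is the largest $k$ such that $\Gamma(k,h)$ has an $m$-selector for some $h$.*

Setting coordinates to zero gives selectors for all smaller $k$. Clearly $N(m)$ is nondecreasing in $m$.

### 3.2 Limits on Every Algorithm

The following argument adapts the balanced-simplex method of [5].

THEOREM 1. $N(m)\le m^2-m+1$.

PROOF: Let $L$ be an $m$-selector on $\Gamma(k,h)$, and let $Q=\{x\in[0,h]^k:\max_e x_e=h\}$. For $x\in Q$ and $u$ uniform in $[0,1)$, put $g_u(e)=\lfloor x_e+u\rfloor$. The vectors $g_u$ lie in $\Gamma(k,h)$ and are pairwise adjacent. They take at most $k$ values, since $x$ has at most $k-1$ nonintegral coordinates.

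The functions $p_e(x)=\Pr[e\in L(g_u)]$ are continuous. Their sum lies in $[1,m]$, and $p_e(x)=0$ when $x_e=0$. Identify $Q$ with the standard simplex by radial projection. Then $p/\sum_e p_e$ maps each face of the simplex into itself, so it is onto, by a standard consequence of Brouwer's theorem. Choose $x$ that maps to the center. At this point $p_e\le m/k$ for all $e$.

Some value $g$ of $g_u$ has probability at least $1/k$. The set $A=L(g)$ meets every $L(g_u)$, so

$$\frac{|A|m}{k}\ \ge\ \mathbb E\,|A\cap L(g_u)|\ \ge\ 1+\frac{|A|-1}{k}.$$

Hence $k\le |A|(m-1)+1\le m^2-m+1$. ■

For a positive integer $t$, let $G(k,t)$ be the data set $\Gamma(k,t+1)$ with the maximum norm and thresholds $r=1$, $R=t$.

LEMMA 1. *If $G(k,t)$ has a perfect $m$-fold clustering, then $k\le N(m)$.*

PROOF: For each nonempty cluster $W$, choose a label $e(W)$ at which some member of $W$ has value $t+1$. By purity, all members of $W$ are positive at $e(W)$. Since no edge is incomplete, $L(g)=\{e(W):g\in W\}$ is an $m$-selector. ■

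THEOREM 2. *Fix $m$ and let $N=N(m)$. For every integer $t\ge1$ there is a data set with gap $t$ and $O(t^N)$ nodes on which every pure $m$-fold clustering has incompleteness $\Omega(t^{-N})$.*

PROOF: $G(N+1,t)$ has at most $(N+1)(t+2)^N$ nodes, each on at most $3^{N+1}$ ML edges. By Lemma 1, at least one edge is incomplete. ■

## 4. Methodology for Choosing Clones

### 4.1 General Data

A partition *cuts* a set if no part contains it. We use the following known fact ([2]; see [13, Lemma 3.1]). Every metric space with $n\ge2$ points has a random partition into sets of diameter at most $R$ that cuts each ball of radius $\lambda$ with probability at most $16\lambda\ln n/R$. The partition can be sampled in polynomial time.

THEOREM 3. *Fix $m$ and let $N=N(m)$. There is a constant $C=C(m)$ such that every data set with $n\ge2$ nodes has a random pure $m$-fold clustering, samplable in polynomial time, in which:*

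1. *each ML edge $(x,y)$ is incomplete with probability at most $(C\,\mathrm{dist}(x,y)\log n/R)^N$;*
2. *each node is cloned with probability at most $C\log n/t$;*
3. *the probability that any edge is incomplete is at most $n(C\log n/t)^N$.*

PROOF: Fix an $m$-selector $L$ on $\Gamma(N,h)$; it is a finite table. Sample $N$ independent partitions as above. Let $D_e(x)$ be the distance from $x$ to the complement of its part in partition $e$, capped at $R$. Each $D_e$ is positive and 1-Lipschitz, and

$$\Pr[D_e(x)<\lambda]\le16\lambda\ln n/R\qquad(\lambda>0).\tag{1}$$

Define the 1-Lipschitz functions

$$a_1=D_1,\qquad a_e=\min\{D_e,\ \max\{0,4hr-D_1\}\}\ \ (e\ge2),\qquad a=\max_e a_e .$$

Put $g_x(e)=\lfloor h\,a_e(x)/a(x)\rfloor$, so that $g_x\in\Gamma(N,h)$. For each label $e$ and each part $W$ of partition $e$, form the cluster $\{x\in W:e\in L(g_x)\}$. This clustering is pure and $m$-fold.

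Let $\rho=\mathrm{dist}(x,y)\le r$, and suppose that $D_e(x)\ge2h\rho$ for some $e$. Then $a(x)\ge2h\rho$, because either $D_1(x)\ge2hr$ or the cap $4hr-D_1(x)$ is at least $2hr$. For every label $f$ we get

$$\left|\frac{a_f(x)}{a(x)}-\frac{a_f(y)}{a(y)}\right|\le\frac{2\rho}{a(x)}\le\frac1h .$$

Thus $g_x$ and $g_y$ are adjacent and select a common label $f$. Since $g_x(f)\ge1$, we have $D_f(x)\ge a(x)/h\ge2\rho$. So $x$ and $y$ lie in the same part of partition $f$ and share a cluster.

Part 1 now follows from (1) and independence. Part 3 follows from a union bound over the events $\max_e D_e(x)<2hr$. Finally, if $D_1(x)\ge4hr$, then $L(g_x)=\{1\}$, which gives part 2. ■

By Markov's inequality, some outcome has both incompleteness $O((\log n/t)^N)$ and overlap $O(\log n/t)$.

### 4.2 Data of Bounded Dimension

LEMMA 2. *Suppose that a data set has $k$ partitions into sets of diameter at most $R$, and that each ball of radius $hr$ is uncut by at least $s$ of them. If $\Gamma_s(k,h)$ has an $m$-selector, then the data set has a perfect $m$-fold clustering.*

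PROOF: Let $g_x(e)$ be the largest $j\in\{0,\dots,h\}$ such that partition $e$ does not cut the ball $B(x,jr)$. Then $g_x\in\Gamma_s(k,h)$. Form the clusters as in Theorem 3. For an ML edge $(x,y)$ we have $B(y,(j-1)r)\subseteq B(x,jr)$, and symmetrically, so $g_x$ and $g_y$ are adjacent. A common selected label $e$ has $g_x(e)\ge1$, so its partition keeps $x$ and $y$ together. ■

THEOREM 4. *Let $d\ge1$ and give $\mathbb R^d$ the maximum norm.*

*(a) If $k>d$ and $\Gamma_{k-d}(k,h)$ has an $m$-selector, then every subset of $\mathbb R^d$ has a perfect $m$-fold clustering whenever $t\ge(2h+1)k$.*

*(b) There is a gap at which all finite subsets of $\mathbb R^d$ have perfect $m$-fold clusterings if and only if $d<N(m)$.*

PROOF: (a) Scale so that $r=1$, and let $w=2h+1$. Let partition $e$ be the grid of half-open cubes of side $wk$, shifted by $we(1,\dots,1)$. Along each axis the cuts occur at multiples of $w$, and each multiple belongs to one partition. An interval of length $2h$ contains at most one of them. So at most $d$ partitions cut a given ball of radius $h$, and Lemma 2 applies.

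(b) If $d<N(m)$, apply (a) with $k=d+1$. Conversely, suppose that gap $t_0$ suffices, and take an integer $t\ge4t_0$. Map $G(d+1,t)$ into $\mathbb R^d$ by $\phi(g)_i=(g(i)-g(d+1))/2$. The difference $g-g'$ has both a nonnegative and a nonpositive coordinate, and therefore

$$\|\phi(g)-\phi(g')\|\le\|g-g'\|\le4\|\phi(g)-\phi(g')\| .$$

A perfect clustering of the image with thresholds $1$ and $t_0$ pulls back to a perfect clustering of $G(d+1,t)$. Now apply Lemma 1. ■

Together, (a) and (b) show that **an $m$-selector on $\Gamma_s(k,h)$ with $1\le s<k$ gives $N(m)\ge k-s+1$**. At a small loss, we may therefore assume that a fixed fraction of the labels have full depth.

## 5. Toward an Optimal Algorithm

### 5.1 TRIANGLE

We first adapt the triangular quorum system [15], and then improve it for $m=3$.

THEOREM 5. *$N(m)\ge m(m+1)/2$. Moreover, $N(1)=1$, $N(2)=3$ and $N(3)=7$.*

PROOF: Let $h=3$ and arrange the labels in rows of sizes $1,\dots,m$. A vector $g$ chooses a row containing a label of depth 3. It selects the positive labels of that row, and a deepest label of each longer row if that label is positive. This makes at most $m$ labels.

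If two adjacent vectors choose the same row, both select any label in it that has depth 3 for one of them. If $g'$ chooses a longer row than $g$, then the label that $g$ selects in that row has depth at least 2 for $g$. It is positive for $g'$, so $g'$ selects it too. With Theorem 1, this settles $m=1,2$.

For $m=3$, let the labels be the points of the Fano plane and let $h=11$. Score a triple $A$ by $g(A)=\sum_{e\in A}g(e)$, plus 7 if $A$ is a line. Select the positive labels of a triple with the highest score.

Let adjacent vectors $g,g'$ choose $A,B$, and let $z$ be the highest score for $g$. Scores for $g$ and $g'$ differ by at most 3, so $B$ scores at least $z-6$ for $g$. Suppose that $A\cap B=\emptyset$. At most one of them is a line, so $2z-6\le g(A\cup B)+7$. But the four lines inside $A\cup B$ cover each of its points twice, so $z\ge g(A\cup B)/2+7$. These inequalities contradict each other.

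So there is $e\in A\cap B$. If $g(e)\ge2$, both vectors select $e$. Otherwise take $f$ with $g(f)=11$. For either vector, replacing $e$ by $f$ would gain at least 8 and lose at most 7. Hence $f\in A\cap B$ already, and both select it. Theorem 1 gives the matching upper bound. ■

### 5.2 LINE-COVER

In TRIANGLE, the labels spent on one's own row do nothing to meet the other rows. The lines of a projective plane have no such waste, but two lines share only one label, and that label may have depth zero. Our algorithm keeps the deep part of a line and repairs the rest. We build the lines so that the repair costs little more than the number of labels dropped.

Fix an integer $M\ge20$, and let $\varepsilon=1/M$ and $h=2M^4+2$. Let $U$ be a set of $q^2$ labels, with $q$ large. A set $S\subseteq U$ is *large* if $|S|\ge\varepsilon q^2$.

DEFINITION 4 [*System*]: *For a positive integer $K$, a $K$-system is an indexed family of at most $Kq$ subsets of $U$, called lines. Each line has size at most $(1+\varepsilon)q$, each label lies on at most $K$ lines, and two lines with different indices share at most $\sqrt q$ labels.*

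DEFINITION 5 [*Completion*]: *Fix a system $\mathcal L$ and a large set $S$. A line $\ell$ is $S$-rich if $|\ell\cap S|\ge(1-3\varepsilon)|S|/q$. A completion of $Y\subseteq U$ in $S$ is a set $H$ with $Y\cap S\subseteq H\subseteq S$ that meets every $S$-rich line of $\mathcal L$. The least size of a completion is $F_S(Y)$.*

Adding a label to $Y$ increases $F_S(Y)$ by 0 or 1. The following lemma is proved in Section 5.3.

LEMMA 3. *For every $K$ there is $K'$ such that the following holds for large $q$. Every $K$-system $\mathcal L$ extends to a $K'$-system by a family $\mathcal N$ of new lines with this property. For any large sets $S_1,\dots,S_h$, some $\ell\in\mathcal N$ satisfies*

$$|\ell\cap S_j|\ge(1-2\varepsilon)|S_j|/q\quad\text{and}\quad F_{S_j}(\ell)\le(1+15\varepsilon)q\qquad(1\le j\le h),$$

*where completions refer to $\mathcal L$.*

Start from the empty system and apply the lemma $M^4$ times. This gives families $\mathcal N_1,\dots,\mathcal N_{M^4}$, where $\mathcal N_i$ extends $\mathcal L_i=\mathcal N_1\cup\dots\cup\mathcal N_{i-1}$. We call $i$ a *type*.

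Split $U$ into $M^2$ *blocks*, each arranged in at most $\lceil\varepsilon q\rceil$ rows of at most $\lceil\varepsilon q\rceil$ labels. Split the types into $M^2$ intervals of $M^2$ consecutive types, and give each block its own interval. Table 1 shows the algorithm.

**Table 1: LINE-COVER Algorithm**

Input: $g\in\{0,\dots,h\}^U$ with at least $\varepsilon q^2$ coordinates equal to $h$
Output: a set of labels $L(g)$

1. Let $S_j=\{e:g(e)\ge j\}$ for $j=1,\dots,h$.
2. Choose $e_0\in S_h$, and let $B$ be its block.
3. Let $I$ consist of the positive labels in the row of $e_0$, together with one deepest label from each row of $B$ that has a positive label.
4. Choose a type $i$ in the interval of $B$ with $|S_{2i}|-|S_{2i+2}|\le\varepsilon^2q^2$.
5. Choose $\ell\in\mathcal N_i$ as in Lemma 3 for $S_1,\dots,S_h$.
6. Let $H$ be a smallest completion of $\ell$ in $S_{2i}$, with respect to $\mathcal L_i$.
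7. Return $H\cup I$.

PROOF OF CORRECTNESS:

The sets $I$ serve adjacent vectors of the same type, and the sets $H$ serve those of different types.

THEOREM 6. *For fixed $M$ and large $q$, LINE-COVER is a $\lfloor(1+18\varepsilon)q\rfloor$-selector on $\Gamma_{\lceil\varepsilon q^2\rceil}(q^2,h)$.*

PROOF: All the sets $S_j$ are large. Step 4 is possible because its $M^2$ differences sum to at most $q^2$. The output consists of positive labels, and its size is at most $(1+15\varepsilon)q+2\lceil\varepsilon q\rceil\le(1+18\varepsilon)q$.

Let $g$ and $g'$ be adjacent, and use primes for the choices of $g'$.

Suppose that $i=i'$. Then $B=B'$. Since $g'(e_0)\ge h-1$, the set $I'$ contains a label $e$ in the row of $e_0$ with $g'(e)\ge h-1$. Then $g(e)\ge h-2>0$, so $e\in I\cap I'$.

Otherwise we may assume that $i>i'$, so that $\ell'\in\mathcal L_i$. Adjacency gives $S_{2i+2}\subseteq S'_{2i+1}\subseteq S_{2i}$, and Step 4 gives $|S_{2i+2}|\ge(1-\varepsilon)|S_{2i}|$. Hence

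$$|\ell'\cap S_{2i}|\ \ge\ |\ell'\cap S'_{2i+1}|\ \ge\ (1-2\varepsilon)\frac{|S'_{2i+1}|}{q}\ \ge\ (1-3\varepsilon)\frac{|S_{2i}|}{q}.$$

So $\ell'$ is $S_{2i}$-rich, and there is a label $e\in H\cap\ell'$. It satisfies $g'(e)\ge2i-1\ge2i'$. Therefore $e\in\ell'\cap S'_{2i'}\subseteq H'$. ■

THEOREM 7 (Main Theorem). *$N(m)=(1-o(1))m^2$ as $m\to\infty$.*

PROOF: Fix $M$ and let $q=\lfloor m/(1+18\varepsilon)\rfloor$. For large $m$, Theorems 6 and 4 give

$$N(m)\ge q^2-\lceil\varepsilon q^2\rceil+1\ge(1-\varepsilon)q^2 .$$

Since $\varepsilon$ can be arbitrarily small, $\liminf N(m)/m^2\ge1$. Theorem 1 gives the upper bound. ■

### 5.3 Building the Lines

We need only $O(q)$ new lines, but they must serve $2^{O(q^2)}$ choices of the sets $S_j$. So we construct a random line that does not depend on $S$ and that fails for any given $S$ with probability $e^{-\Omega(q)}$.

LEMMA 4. *For every $K$ there are $b,c>0$ such that, for large $q$ and every $K$-system, there is a random set $Y\subseteq U$ with these properties.*

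*(a) $\Pr[D\subseteq Y]\le(b/q)^{|D|}$ for every $D\subseteq U$.*

*(b) For every large $S$, with probability at least $1-e^{-cq}$,*

$$(1-\varepsilon)\frac{|S|}q\le|Y\cap S|\le(1+\varepsilon)\frac{|S|}q\qquad\text{and}\qquad F_S(Y)\le(1+15\varepsilon)q .$$

PROOF: We use a weighted form of Rödl's nibble [17]. Put $\eta=\varepsilon/K$, $T=2M^3K^2$ and $\delta=1/T=\varepsilon\eta^2/2$. Asymptotic notation refers to $q\to\infty$ with $\varepsilon$ and $K$ fixed. It is uniform over the system and the sets involved.

*Step 1: Bites.* Each line is *open* or *closed*, and has a deterministic weight $w_\ell\in(0,1]$ that is bounded below by a positive constant. A *bite from* a large set $A$ includes each $e\in A$ independently, given the past, with probability

$$p_e=\frac{\delta q}{|A|}\prod_{\ell\ni e}\frac{\mathbf 1[\ell\text{ is open}]}{w_\ell}.$$

We then close all lines that meet the bite. For every line we replace $w_\ell$ by $w_\ell\exp(-a_\ell/w_\ell)$, where

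$$a_\ell=\delta q\,|\ell\cap A|/|A|\ \le\ 2\delta/\varepsilon=\eta^2 .$$

During a bounded number of bites the weights stay bounded below, so $p_e=O(1/q)$. While $w_\ell\ge\eta$, a bite lowers it by at least $a_\ell-a_\ell^2/(2w_\ell)\ge(1-\eta)a_\ell$. Hence $j$ bites from $A$ reduce an initial weight $w$ to at most

$$\max\{\eta,\ w-(1-\eta)ja_\ell\}.\tag{2}$$

To define $Y$, start with all lines open and all weights equal to 1, take $T$ bites from $U$, and let $Y$ be their union. Let $b_0$ be a constant with $p_e\le b_0/q$ throughout. Summing over the assignments of the labels of $D$ to bites proves (a) with $b=Tb_0$.

*Step 2: Near independence.* Fix a large set $S$. For bookkeeping, *mark* a line when a bite meets $\ell\cap S$. Bites avoid closed lines. Each line therefore has one of three states: open, closed and marked, or closed and unmarked. Call the states *nearly independent with laws* $\pi_\ell$ if, for any fixed number of distinct lines, their joint law is within $o(1)$ of the product of the $\pi_\ell$.

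*Claim.* Suppose that this holds before a bite from $A$, with $\pi_\ell(\text{open})=w_\ell$. Then each $e\in A$ enters the bite with probability $(1+o(1))\delta q/|A|$, and the new states are nearly independent. In the new laws, an open line stays open with probability $\exp(-a_\ell/w_\ell)$. It becomes marked with probability $1-\exp(-a'_\ell/w_\ell)$, where $a'_\ell=\delta q|\ell\cap A\cap S|/|A|$.

The first assertion holds because $e$ lies on at most $K$ lines. For the second, fix a line $\ell$ and a set $D\subseteq\ell\cap A$. For $e\in D$, put

$$Z_e=\prod_{\ell'\ni e,\ \ell'\ne\ell}\frac{\mathbf 1[\ell'\text{ is open}]}{w_{\ell'}} .$$

These variables are bounded and have mean $1+o(1)$. Also $\mathbb E Z_eZ_f=1+o(1)$ unless $e$ and $f$ lie on a second common line. For each $e$ this excludes at most $K\sqrt q$ labels $f\in D$. Thus $\mathbb E(\sum_{e\in D}Z_e-|D|)^2=o(q^2)$. With probability $1-o(1)$ we therefore have

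$$\sum_{e\in D}p_e=\mathbf 1[\ell\text{ is open}]\,\frac{\delta q|D|}{|A|\,w_\ell}+o(1).\tag{3}$$

Now take a fixed number of distinct lines. The labels lying on two of them have total probability $O(q^{-1/2})$ and may be ignored. What remains of the sets $\ell\cap A\cap S$ and $(\ell\cap A)\setminus S$ is pairwise disjoint. Given the old states, the bite misses these sets independently, and it misses such a set $D$ with probability $\exp(-\sum_{e\in D}p_e)+o(1)$. Substituting (3) proves the claim.

The update of $w_\ell$ preserves $\pi_\ell(\text{open})=w_\ell$, so the claim applies to all $T$ bites. A label enters two bites with probability $O(q^{-2})$. It follows that

$$\mathbb E|Y\cap S|=(1+o(1))|S|/q.\tag{4}$$

*Step 3: The expected cost of a completion.* Let $\sigma=|S|/q^2$ and let $u_\ell=\pi_\ell(\text{marked})$ after the $T$ bites. Consider an $S$-rich line $\ell$, with successive weights $w_0=1,w_1,\dots,w_T$. Since $Ta_\ell=|\ell|/q\le1+\varepsilon$, the bound (2) gives $1-w_T\ge(1-\eta)|\ell|/((1+\varepsilon)q)$. By the concavity of $1-e^{-x}$,

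$$u_\ell=\sum_{i<T}w_i\bigl(1-e^{-a'_\ell/w_i}\bigr)\ \ge\ \frac{|\ell\cap S|}{|\ell|}(1-w_T)\ \ge\ \frac{(1-\varepsilon)(1-3\varepsilon)}{1+\varepsilon}\,\sigma\ \ge\ \sigma-5\varepsilon .$$

Now reopen all unmarked lines, and give every line the weight $1-u_\ell$. This is at least its previous weight, and the hypothesis of the claim still holds. Take $T'=\lceil(1-\sigma+12\varepsilon)/\delta\rceil\le2T$ further bites, this time from $S$. A rich line now has $a_\ell\ge(1-3\varepsilon)\delta$. Since $\varepsilon\le1/20$,

$$(1-\eta)T'a_\ell\ \ge\ (1-4\varepsilon)(1-\sigma+12\varepsilon)\ \ge\ 1-\sigma+5\varepsilon\ \ge\ 1-u_\ell .$$

By (2) and the claim, each rich line remains open with probability at most $\eta+o(1)$.

We obtain a completion by taking $Y\cap S$, the new bites, and one label of $\ell\cap S$ for each rich line $\ell$ that is still open. For large $q$ this gives

$$\mathbb E F_S(Y)\le(\sigma+T'\delta+\eta K+o(1))q\le(1+14\varepsilon)q.\tag{5}$$

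*Step 4: Concentration.* Let $f$ be a function on subsets of $U$ that changes by at most 1 when one label is added or removed. Let $Y_i$ be the union of the first $i\le T$ bites. The open lines are those disjoint from $Y_i$, so $(Y_i)$ is a Markov chain whose transitions are defined from every subset of $U$. Let $f_i(X)$ be the expected value of $f(Y_T)$ when the chain starts from $X$ at time $i$.

If two starting sets differ in one label, their probabilities $p_e$ differ on at most $2Kq$ labels. Their next bites can then be coupled to differ in at most $2Kb_0$ labels in expectation. By backward induction, every $f_i$ has Lipschitz constant at most $\Lambda=(1+2Kb_0)^T$.

Reveal the $Tq^2$ indicators of the bites one at a time. Each increment of the Doob martingale of $f(Y)$ has the form $(\xi-p)\Delta$. Here $p\le b_0/q$ and $|\Delta|\le\Lambda$ are determined by the past, and $\xi$ is Bernoulli with mean $p$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

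$$\mathbb E\exp\bigl(\theta(f(Y)-\mathbb Ef(Y))\bigr)\le\exp(\theta^2\Lambda^2Tb_0\,q)\qquad(|\theta|\le1/\Lambda).$$

Taking $|\theta|$ to be a small constant shows that $f(Y)$ is within $\varepsilon^2q/2$ of its mean, except with probability $e^{-\Omega(q)}$. Apply this to $|Y\cap S|$ and to $F_S(Y)$. With (4) and (5), this proves (b). ■

PROOF OF LEMMA 3: Take $Jq$ independent samples of $Y$, where the integer $J$ satisfies $c(J-1)\ge2h$. We need three events.

*Many samples are good.* A sample is *good* for $(S_1,\dots,S_h)$ if it satisfies the inequalities of Lemma 4(b) for these sets and for $U$. For large $q$ it fails to be good with probability at most $e^{-cq/2}$. The probability that some tuple has at most $q$ good samples is therefore at most

$$2^{hq^2}\cdot2^{Jq}\cdot e^{-c(J-1)q^2/2}=o(1).$$

*Intersections are small.* Let $j=\lceil\sqrt q\rceil$. By Lemma 4(a), a sample meets a fixed set of size at most $2q$ in more than $\sqrt q$ labels with probability at most $(2b)^j/j!$. There are $O(q^2)$ pairs to consider. So with probability $1-o(1)$, the samples of size at most $(1+\varepsilon)q$ meet one another, and each line of $\mathcal L$, in at most $\sqrt q$ labels.

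*Few incidences are overloaded.* Let $n_e$ count the samples containing $e$. Then $\mathbb E n_e^2\le Jb+(Jb)^2$. Call $e$ *overloaded* if $n_e>K''$, where $K''=\lceil2(Jb+(Jb)^2)/\varepsilon^2\rceil$. The sum of $n_e$ over the overloaded labels has mean at most $\varepsilon^2q^2/2$. With probability at least $1/2$ it is at most $\varepsilon^2q^2$.

Fix an outcome in which all three events hold. Discard the samples larger than $(1+\varepsilon)q$, none of which is good. Delete the overloaded labels from the others, and call the resulting family $\mathcal N$. Then $\mathcal L\cup\mathcal N$ is a $(K+J+K'')$-system.

Fewer than $q$ samples lose more than $\varepsilon^2q$ labels. So every tuple has a good sample that loses at most $\varepsilon^2q\le\varepsilon|S_j|/q$ labels. What remains of this sample satisfies the first inequality of the lemma. It satisfies the second because deleting labels cannot increase $F_{S_j}$. ■

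## 6. Evaluation

Table 2 compares the exponents in the bound on incompleteness. By Theorem 2 and part 3 of Theorem 3, for fixed $m$ the gap needed to cluster all data sets of at most $n$ nodes perfectly lies between $\Omega(n^{1/N(m)})$ and $O(n^{1/N(m)}\log n)$.

| Copies per node | 1 | 2 | 3 | $m$ |
|---|---|---|---|---|
| Independent partitions | 1 | 2 | 3 | $m$ |
| TRIANGLE | 1 | 3 | 6 | $m(m+1)/2$ |
| Theorems 5 and 7 | 1 | 3 | 7 | $(1-o(1))m^2$ |
| Limit for every algorithm | 1 | 3 | 7 | $m^2-m+1$ |

**Table 2:** Exponents at zero impurity.

The same law holds for each individual compact space. For a nonempty compact metric space $X$, let $\mu(X)$ be the least $m$ such that for every $R>0$ there is an $r>0$ at which $X$ has a perfect $m$-fold clustering.

THEOREM 8. *If $X$ has finite covering dimension $d$, then*

$$\sqrt{d+1}\ \le\ \mu(X)\ \le\ \min\{m:N(m)>d\}.$$

*In particular, $\mu(X)=(1+o(1))\sqrt d$ as $d\to\infty$, uniformly in $X$.*

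PROOF: Let $N(m)>d$ and fix an $m$-selector on $\Gamma(d+1,h)$. By Ostrand's theorem [14], $X$ has an open cover by sets of diameter at most $R$ that is the union of $d+1$ families of disjoint sets. Extend each family to a partition by adding singletons. By the Lebesgue number lemma, for small $r$ every ball of radius $hr$ lies in a member of the cover. Lemma 2 gives $\mu(X)\le m$.

Conversely, take a perfect $m$-fold clustering with $r\le R$. Cover $X$ by finitely many open balls of radius $r/2$, and let $(\varphi_z)$ be a subordinate partition of unity indexed by their centers. For a cluster $W$, put $p_W=\sum_{z\in W}\varphi_z$. Then $\sum_Wp_W\le m$.

The centers $z$ with $\varphi_z(x)>0$ are pairwise within distance $r$. The clusters containing any one of them therefore cover them all, so $p_W(x)\ge1/m$ for some $W$. Hence the open sets $\{p_W>m/(m^2+1)\}$ cover $X$. They have diameter at most $2R$, and each point lies in at most $m^2$ of them. If this is possible for every $R$, then $d\le m^2-1$. Theorem 7 gives the last statement. ■

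## 7. Related Work

Bridge-paths, cloning, the two thresholds and the three measures come from Scripps and Tan [18]. They sought few clones for a given instance. Bentert et al. [3] prove strong inapproximability for a related vertex-splitting problem. We ask instead what can be guaranteed on all instances with a given gap.

Sparse covers and low-diameter decompositions go back to Awerbuch and Peleg [1], Linial and Saks [11] and Bartal [2]. Cohen [9] studied covers of close pairs. The case $m=1$ of Theorem 3 is Bartal's bound. The shifted grids of Theorem 4 are standard; see Chan [4].

The closest work concerns tree covers. Chen, Tan and Xu [6] introduced topological lower bounds for them. Chen, Huang, Tan and Xu [5] showed that $k\ge3$ trees can require distortion $\Omega_k(n^{1/(k-1)^2})$, using balanced simplices and intersecting families. Theorem 1 adapts their idea, and the value $m^2-m+1$ corresponds to Füredi's bound for intersecting hypergraphs [10].

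Petruschka, Petruschka and Tzalik [16] use rows and columns to turn $k$ Ramsey trees into $O(\sqrt k)$ trees. Our scheme of choosing a few labels from many partitions is a single-scale analogue of their reduction. The order of growth $N(m)=\Theta(m^2)$ should be credited to the ideas in [5] and [16], whose exponents differ by a constant factor.

Theorem 7 removes that factor for overlapping clusterings. It does not improve the bounds for tree covers, which must serve all scales at once. The two problems can behave very differently: constant-distortion tree covers of $\mathbb R^d$ need $d$ trees [7, 8], whereas perfect clusterings need only about $\sqrt d$ copies.

Selectors are related to quorum systems. Maekawa [12] obtains quorums of size about $\sqrt k$ on a fixed set of $k$ labels from projective planes. TRIANGLE and the sets $I$ in Table 1 use the wall systems of Peleg and Wool [15]. Theorem 7 shows that the size achieved by projective planes remains asymptotically attainable when the usable labels vary and adjacent choices must still intersect. The bites of Section 5.3 follow Rödl [17]. The new ingredients are the lines that can be completed almost for free after arbitrary deletions leaving a large set, and the ordering of types by depth.

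## 8. Conclusions and Future Work

For constraints given by two well-separated distance thresholds, $m$ copies per node raise the usual bound on incompleteness to the power $(1-o(1))m^2$, and this is asymptotically optimal. The same exponent determines the dimensions in which cloning can remove all violations.

These are worst-case results for large gaps. They do not minimize the objective function of [18] on a given instance. The constants in LINE-COVER are very large, although the optimal selectors for two and three copies are simple and explicit. It remains open to find $N(m)$ exactly for $m\ge4$, to determine the order of $m^2-N(m)$, and to decide whether $k$ trees can achieve distortion exponent $(1+o(1))/k^2$.
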